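# UNIFORM ACCURACY OF BETA KERNEL AND OTHER NON-NEGATIVE SMOOTHERS UNDER UNCORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper studies the mean squared maximal error in fixed design regression, in the worst case over errors that are only assumed to be uncorrelated with given variances. The regression function has bounded slope and curvature. For a regular design on $[0,1]$ the minimax rate is $n^{-2/3}$. The two beta kernel smoothers of Chen (2000) miss it by a factor $(\log n)^{2/3}$, and a modified beta smoother attains it. For an evenly spread design and constant variance on any convex body in $\mathbb R^d$, linear smoothers with non-negative weights attain the minimax rate $n^{-2/(d+2)}$. Their asymptotic minimax risk, and that of all estimators, are determined up to absolute constants that depend on neither the dimension nor the body. The ratio of the two risks is governed by the volume of an outer parallel set.

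*Key words and phrases:* Beta kernels, boundary variance, convex bodies, minimax risk, non-negative weights, uncorrelated errors, uniform convergence.

## 1. Introduction

A smoother whose weights are non-negative and sum to one never leaves the range of the data. This has a price near the boundary, where such weights can be nearly centred only by being concentrated. The beta kernel smoothers of Chen (2000) illustrate the point. With bandwidth $b$ their bias is $O(b)$ on all of $[0,1]$, but their variance rises from order $n^{-1}b^{-1/2}$ in the interior to order $n^{-1}b^{-1}$ at the ends. The integrated error is hardly affected, but the maximal error is. Under independent normal errors, no linear smoother with non-negative weights reaches the optimal uniform rate of Stone (1982) for twice differentiable curves. Chen's model, however, requires only that the errors be uncorrelated. We ask whether the inflated boundary variance costs anything in that model.

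Existing uniform results for beta kernels concern other settings. Bouezmarni and Rolin (2003) proved uniform consistency in density estimation, and Hirukawa, Murtazashvili and Prokhorov (2022) obtained uniform rates for independent data on expanding interior sets. Bertin and Klutchnikoff (2011) and Bertin, Genest, Klutchnikoff and Ouimet (2023) showed that beta and Dirichlet kernel density estimators are not minimax in $L^p$ for $p\ge4$. Daayeb et al. (2025) carried Chen's pointwise and integrated expansions to the simplex, and noted that they remain valid for uncorrelated errors. For a fixed kernel with bandwidth $h$, second moments alone give a squared uniform stochastic error of order $n^{-1}h^{-2d}$; see Parzen (1962) and Bierens (1983), and Newey (1997) for series estimators. Later work, such as Chen and Christensen (2015), reaches Stone's rate by assuming mixing and higher moments.

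This paper shows that, in the worst case over uncorrelated errors and for functions with bounded slope and curvature, non-negative weights cost only a constant factor. For regular designs on $[0,1]$, we find the exact leading term of the uniform stochastic error of Chen's smoothers. It contains a logarithm, which a different choice of beta parameters removes. The main result concerns evenly spread designs with constant variance on an arbitrary convex body. It gives the asymptotic minimax risk, both for non-negative linear smoothers and for all estimators, up to absolute constants. Every part of the boundary, whether flat, curved or pointed, contributes at the same order in $n$ as the interior, and the total is a single volume.

Several tools are borrowed. The worst-case stochastic error of a linear smoother is a 2-summing norm (Diestel, Jarchow and Tonge (1995)). Our covering argument follows the cap coverings of Bárány and Larman (1988) and the engulfing property of sections in Caffarelli and Gutiérrez (1996). The idea of counting caps through the volumes of their polars is taken from Arya, Arya, da Fonseca and Mount (2022). The lower bound for non-negative weights uses the interpolation method of Stein (1956), and that for all estimators uses an erasure device familiar from mean estimation (Devroye, Lerasle, Lugosi and Oliveira (2016)).

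Section 2 sets out the model, and Section 3 treats Chen's two smoothers. A third beta smoother is given in Section 4 and compared with all other estimators in Section 5. Section 6 contains the results for convex bodies. The derivations are collected in the Appendix.

## 2. The Model and Two Beta Kernel Estimators

The observations are
$$y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
at fixed points $x_1<\dots<x_n$ in $[0,1]$. Let $\mathcal E$ be the set of all laws of $(\epsilon_1,\dots,\epsilon_n)$ under which the errors are uncorrelated, with mean zero and variances $\sigma^2(x_i)$. We measure accuracy by
$$R(\hat m,m)=\sup_{\mathcal E}E\|\hat m-m\|_\infty^2,\qquad V(\hat m)=\sup_{\mathcal E}E\|\hat m-E\hat m\|_\infty^2 ,$$
where $V$ is used only for linear estimators. The suprema are taken separately for each $n$. Our lower bounds do not rely on heavy tails: every law used is that of a normal vector plus an independent bounded perturbation, of the same order as the estimation error it causes.

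Given probability densities $k_x$ on $[0,1]$, the estimator of Gasser and Müller (1979) is
$$\hat m(x)=\sum_{i=1}^n y_i\int_{s_{i-1}}^{s_i}k_x(t)\,dt, \tag{2.2}$$
where $s_0=0$, $s_n=1$ and the other $s_i$ are the midpoints $(x_i+x_{i+1})/2$. Write $K_{\alpha,\beta}$ for the Beta$(\alpha,\beta)$ density. Chen's first smoother $\hat m_1$ has $k_x=K_{x/b+1,(1-x)/b+1}$. His second, $\hat m_2$, has $k_x=K_{\rho(x),\rho(1-x)}$, where $\rho(x)=x/b$ for $x>2b$ and
$$\rho(x)=2b^2+2.5-\sqrt{4b^4+6b^2+2.25-x^2-x/b}\qquad\text{for }0\le x\le 2b .$$
This function is continuously differentiable, with $\rho(0)=1$, $\rho(2b)=2$ and $0<\rho'\le1/b$.

In Sections 3 to 5 the assumptions are:

(i) the design density $f$ and the function $\sigma^2$ are continuous and positive on $[0,1]$;

(ii) $\int_0^{x_i}f(t)\,dt=(i-\tfrac12)/n$;

(iii) $b\to0$ and $nb\to\infty$. $\qquad$ (2.3)

For constants $L,M>0$, let $\mathcal F$ be the class of curves with $|m'|\le M$ and $|m'(s)-m'(t)|\le L|s-t|$.

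## 3. Uniform Properties

Put $c_0=\sigma^2(0)/f(0)+\sigma^2(1)/f(1)$. It is shown in the Appendix that, under (2.3),
$$V(\hat m_j)=\frac{c_0\log(1/b)}{2\pi nb}\{1+o(1)\},\qquad j=1,2. \tag{3.1}$$

The logarithm has a simple origin. At distance $x$ from an end, the kernel has width about $\sqrt{bx}$. An interval of length $dx$ therefore contains about $dx/\sqrt{bx}$ windows, each with variance of order $1/(n\sqrt{bx})$. Uncorrelated errors can make these variances add, and $\int_b^1dx/(nbx)=\log(1/b)/(nb)$. The loss thus comes from the scales between the boundary layer and the interior. The variance at the end points themselves is of smaller order.

Let $m\in C^2[0,1]$ be non-constant, and define
$$B(m)=\max\Big\{|m'(0)|,\ |m'(1)|,\ \sup_x\tfrac12x(1-x)|m''(x)|\Big\}>0 .$$
The bias of $\hat m_2$ is negligible on the scales that produce (3.1), so no cross term appears in the risk. Under (2.3),
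$$R(\hat m_2,m)=\Big\{b^2B^2(m)+\frac{c_0\log(1/b)}{2\pi nb}\Big\}\{1+o(1)\}. \tag{3.2}$$
Among bandwidths satisfying (iii), the asymptotically optimal choice and its risk are
$$b^\star=\Big\{\frac{c_0\log n}{12\pi B^2(m)\,n}\Big\}^{1/3},\qquad R^\star\sim3\Big\{\frac{c_0B(m)\log n}{12\pi n}\Big\}^{2/3}. \tag{3.3}$$
A bandwidth of order $n^{-2/5}$, which is best for the integrated error, gives the larger order $n^{-3/5}\log n$.

The bias of $\hat m_1$ is $b\{(1-2x)m'+\frac12x(1-x)m''\}+o(b)$ uniformly in $x$. The expression in braces vanishes identically only if $x^2(1-x)^2m'$ is constant, which forces $m$ to be constant. The risk of a linear estimator lies between $\max\{\|\mathrm{Bias}\|_\infty^2,V\}$ and twice the sum of these two terms. So the best order of $R(\hat m_1,m)$ is also $(\log n/n)^{2/3}$.

## 4. A Modified Estimator

The logarithm disappears if the kernel regains its full width more quickly as $x$ leaves the boundary. Define
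$$\mu=\frac{x+b}{1+2b},\qquad q=\mu(1-\mu),\qquad \theta=\frac1q+\frac qb, \tag{4.1}$$
and let $\hat m_3$ be the estimator (2.2) with $k_x=K_{\theta\mu,\theta(1-\mu)}$. Both parameters are at least one, so the kernels are bounded. Their width is of order $\min\{x+b,\,1-x+b,\,\sqrt b\}$.

Under (2.3) we have
$$\sup_{m\in\mathcal F}R(\hat m_3,m)=O(b^2+n^{-1}b^{-1}), \tag{4.2}$$
which is $O(n^{-2/3})$ for $b=n^{-1/3}$. The variance of $\hat m_3$ at an end point is still of order $n^{-1}b^{-1}$. The interior, with $b^{-1/2}$ windows of variance $n^{-1}b^{-1/2}$, now contributes the same order.

## 5. Comparison with Other Estimators

The rate just obtained cannot be improved. Under (i) and (ii) of (2.3),
$$\liminf_{n\to\infty}\ n^{2/3}\inf_{\hat m}\sup_{m\in\mathcal F}R(\hat m,m)>0, \tag{5.1}$$
the infimum being over all estimators. Hence neither the local linear smoother nor any non-linear or data-driven method can beat $\hat m_3$ on $\mathcal F$ by more than a constant factor. By contrast, $\hat m_1$ and $\hat m_2$ lose a factor $(\log n)^{2/3}$.

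The situation is different for independent normal errors, where the minimax rate is $(\log n/n)^{4/5}$. Suppose that $\sum w_iy_i$, with $w_i\ge0$, estimates $m(0)$ with bias at most $\delta$ over $\mathcal F$. Constant curves give $\sum w_i=1$, and $m(x)=Mx$ gives $\sum w_ix_i\le\delta/M$. At least half of the weight then falls on $O(1+n\delta)$ points, so the variance is at least a constant times $(1+n\delta)^{-1}$. The maximal mean squared error is therefore at least of order $n^{-2/3}$, whatever the law in $\mathcal E$. Thus non-negative smoothers have the same optimal rate for normal errors as for the least favourable uncorrelated errors.

## 6. Extensions to Convex Supports

Let $\Omega\subset\mathbb R^d$ be compact and convex with non-empty interior, and write $|A|$ for the volume of a set $A$. We take (2.1) with $x_i\in\Omega$ and constant variance $\sigma^2>0$. The design is assumed to be evenly spread, in the sense that $\Omega$ has a measurable partition $C_1,\dots,C_n$ with
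$$|C_i|=|\Omega|/n,\qquad \Delta_n:=\max_i\sup_{t\in C_i}|t-x_i|=o(n^{-1/(d+2)}). \tag{6.1}$$
This holds for a regular grid on a cube. For $d\ge2$ it also holds for almost every sequence of independent uniform points in $\Omega$ (García Trillos and Slepčev (2015)).

A slope $g\in\mathbb R^d$ is measured by the change it produces across the support,
$$\omega(g)=\max_{s,t\in\Omega}g\cdot(s-t).$$
The class $\mathcal F$ now consists of the $C^1$ functions on $\Omega$ with
$$\omega\{\nabla m(t)\}\le M,\qquad|\nabla m(s)-\nabla m(t)|\le L|s-t| .$$
For $\Omega=[0,1]$ this is the class of Section 2. Let $R_n$ be the infimum of $\sup_{\mathcal F}R(\hat m,m)$ over all estimators. Let $R_n^+$ be the infimum over estimators $\sum w_i(x)y_i$ with non-random weights $w_i(x)\ge0$.

Write $p(z)$ for the point of $\Omega$ nearest to $z$, put $r=M/L$, and define
$$\Omega_r=\{z\in\mathbb R^d:\ \omega(z-p(z))\le r\},\qquad \Lambda_n(A)=\Big\{\frac{(dL)^d\,|\Omega|\,|A|\,\sigma^2}{n}\Big\}^{1/(d+2)} .$$
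Thus $\Omega_r$ is obtained by attaching to $\Omega$ all outward normal vectors $g$ with $\omega(g)\le r$.

Our main result is that, for every $d\ge1$, every such $\Omega$, all $L,M>0$ and every design satisfying (6.1),
$$\frac1{70}\le\liminf_{n\to\infty}\frac{(R_n^+)^{1/2}}{\Lambda_n(\Omega_r)}\le\limsup_{n\to\infty}\frac{(R_n^+)^{1/2}}{\Lambda_n(\Omega_r)}\le41 \tag{6.2}$$
and
$$\frac1{400}\le\liminf_{n\to\infty}\frac{R_n^{1/2}}{\Lambda_n(\Omega)}\le\limsup_{n\to\infty}\frac{R_n^{1/2}}{\Lambda_n(\Omega)}\le41 . \tag{6.3}$$
The numerical constants are not sharp. The limits are taken with $d$, $\Omega$, $L$, $M$ and $\sigma$ fixed.

Both risks have order $n^{-2/(d+2)}$, with no logarithm and no condition on the boundary. Asymptotically, the cost $R_n^+/R_n$ of non-negative weights lies between two absolute multiples of
$$\big(|\Omega_r|/|\Omega|\big)^{2/(d+2)} . \tag{6.4}$$
For a ball of radius $a$, the volume ratio is $\{1+r/(2a^2)\}^d$. For the unit cube it is
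$$\sum_{j=0}^d\binom dj\frac{(2r)^j}{j!},$$
where the $j$th term comes from the faces of codimension $j$. This sum lies between $(1+2r/d)^d$ and $e^d(1+2r/d)^d$. So, on the cube, the cost stays bounded as the dimension grows exactly when $M/L=O(d)$.

The smoother giving the upper bound in (6.2) is again of Gasser–Müller type. Its kernels are mixtures of uniform densities on intersections of $\Omega$ with balls, whose centres may lie anywhere in $\Omega_{2r}$. A centre outside $\Omega$ pulls the kernel towards the boundary, as the skewness of a beta kernel does. The lower bound in (6.2) uses a random bump whose centre is uniform on $\Omega_r$.

## Appendix

Throughout, $C$ denotes a constant not depending on $n$, $b$ or $x$, and $\|\cdot\|$ is the $L^2$ norm.

**Preliminaries.**

Suppose a random vector $u$ has mean zero and covariance at most $\mathrm{diag}\{\sigma^2(x_i)\}$. Adding a suitable independent centred normal vector gives a law in $\mathcal E$. By Jensen's inequality this cannot reduce the risk of a linear estimator. We may therefore use $u$ itself in lower bounds for such estimators.

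For a family of functions in $L^2(\mathbb R)$, define
$$\Pi^2\{k_x\}=\sup_eE\sup_x\langle k_x,e\rangle^2,$$
where $e$ ranges over random elements of $L^2$ with $E\langle g,e\rangle^2\le\|g\|^2$ for all $g$. Then $\Pi$ satisfies the triangle inequality, and $\Pi^2$ is subadditive over unions of index sets. For a $C^1$ path on an interval $J$ and any $x_0\in J$, differentiating $\langle k_x,e\rangle^2$ gives
$$\Pi^2\{k_x:x\in J\}\le\|k_{x_0}\|^2+2\int_J\|k_x\|\,\|\dot k_x\|\,dx, \tag{A.1}$$
where a dot denotes $\partial/\partial x$.

Under (2.3), $nf(x_i)(s_i-s_{i-1})\to1$ uniformly in $i$. Let $\tau=\sigma/\sqrt f$, and let $e$ be the step function equal to $\epsilon_i$ on $(s_{i-1},s_i]$. The Cauchy–Schwarz inequality on each cell gives $E\langle g,e\rangle^2\le n^{-1}\|\tau g\|^2\{1+o(1)\}$, uniformly in $g$. Hence, for (2.2) and any set $J\subset[0,1]$,
$$\sup_{\mathcal E}E\sup_{x\in J}|\hat m(x)-E\hat m(x)|^2\le n^{-1}\Pi^2\{\tau k_x:x\in J\}\{1+o(1)\}. \tag{A.2}$$

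Now let $k_x=K_{\alpha,\beta}$, where $\alpha,\beta\ge1$ are $C^1$ functions of $x$. Put $\theta=\alpha+\beta$, $\mu=\alpha/\theta$ and $\nu^2=\mu(1-\mu)/\theta$. The density $k_x$ is log-concave, with variance between $2\nu^2/3$ and $\nu^2$. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala (2007, Lemma 5.5)), so $k_x\le C/\nu$.

The trigamma function $\Psi$ satisfies $a^{-1}\le\Psi(a)\le a^{-1}+a^{-2}$. Since $\dot\alpha^2/\alpha+\dot\beta^2/\beta-\dot\theta^2/\theta=\dot\mu^2/\nu^2$, the Fisher information obeys
$$I:=\int\frac{\dot k_x^2}{k_x}=\dot\alpha^2\Psi(\alpha)+\dot\beta^2\Psi(\beta)-\dot\theta^2\Psi(\theta)\le\frac{\dot\mu^2}{\nu^2}+\frac{\dot\alpha^2}{\alpha^2}+\frac{\dot\beta^2}{\beta^2}. \tag{A.3}$$
If $I\le C\nu^{-2}$, then $\|k_x\|^2\le C\nu^{-1}$ and $\|\dot k_x\|^2\le C\nu^{-3}$. In that case (A.1) gives
$$\Pi^2\{\tau k_x:x\in J\}\le C\Big(\sup_J\nu^{-1}+\int_J\nu^{-2}dx\Big). \tag{A.4}$$

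**Derivation of (3.1).**

For both smoothers, $\alpha,\beta\ge1$, the differences $\alpha-x/b$ and $\beta-(1-x)/b$ lie in $[0,1]$, and $|\dot\alpha|,|\dot\beta|\le1/b\le\theta$. It follows that $|\dot\mu|\le1$ and $|\dot\alpha|/\alpha\le1/\mu\le1/\nu$, and likewise for $\beta$. So $I\le3\nu^{-2}$. Also $\nu^2$ is bounded above and below by constant multiples of $b(x+b)(1-x+b)$.

Put $\ell=\log(1/b)$ and $J_0=[\ell b,1/\ell]$, and let $J_1=1-J_0$. Applying (A.4) to the three remaining intervals gives
$$\Pi^2\{\tau k_x:x\notin J_0\cup J_1\}=O(b^{-1}\log\ell)=o(\ell/b). \tag{A.5}$$

Fix $T>0$. Cover $J_0$ by blocks $[z_l,z_{l+1})$, where $z_0=\ell b$, $h_l=\sqrt{bz_l}$ and $z_{l+1}=z_l+Th_l$. Since $z_{l+1}/z_l\to1$ uniformly,
$$\sum_l\frac T{h_l}=\sum_l\frac{z_{l+1}-z_l}{bz_l}\sim\frac\ell b. \tag{A.6}$$
On block $l$, define $\tilde k_a(u)=h_l\,(\tau k_{z_l+ah_l})(z_l+h_lu)$ for $0\le a\le T$. The contribution of the block to $\Pi^2$ is at most $h_l^{-1}\Pi^2\{\tilde k_a\}$.

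On these blocks both beta parameters tend to infinity, the mean is $x+o(h_l)$, and the variance is $h_l^2\{1+o(1)\}$. Let $\varphi$ be the standard normal density. By Stirling's formula, Scheffé's lemma and the bound $k_x\le C/\nu$, we have $\tilde k_a\to\tau(0)\varphi(\cdot-a)$ in $L^2$, uniformly in $a$ and $l$. Moreover $\|\partial_a\tilde k_a\|\le C$. So (A.1), applied to the difference, shows that uniformly in $l$
$$\Pi\{\tilde k_a\}\le\tau(0)\,\Pi\{\varphi(\cdot-a):0\le a\le T\}+o(1).$$

To bound the right side, write $\varphi=g*g$, where $g$ is the $N(0,\frac12)$ density and $\|g\|^4=1/(2\pi)$. Let $Q(w)=\exp\{-\mathrm{dist}(w,[-\sqrt T,T+\sqrt T])\}$. For $0\le a\le T$, the Cauchy–Schwarz inequality gives
$$\langle\varphi(\cdot-a),e\rangle^2\le\int g^2(w)e^{(|w|-\sqrt T)_+}dw\ \int Q(w)\langle g(\cdot-w),e\rangle^2dw .$$
The first factor tends to $\|g\|^2$ as $T\to\infty$. The second has expectation at most $(T+2\sqrt T+2)\|g\|^2$. Hence $\Pi^2\{\varphi(\cdot-a):0\le a\le T\}\le(1+\eta_T)T/(2\pi)$, where $\eta_T\to0$.

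Sum over the blocks using (A.6), treat $J_1$ in the same way, and let $T\to\infty$ after $n\to\infty$. With (A.2) and (A.5), this proves the upper bound in (3.1).

For the lower bound, use the same blocks at both ends, with $T$ fixed and small. A block at the left end contains $n_l\sim nf(0)Th_l$ design points, because $nh_l\to\infty$. Let $\sigma_l^2$ be the minimum of $\sigma^2$ on the block. By (A.6) and its analogue at the right end,
$$A^2:=\sum_l\frac{\sigma_l^2}{n_l}\sim\frac{c_0\,\ell}{nbT^2}.$$
Choose block $l$ with probability $\sigma_l^2/(n_lA^2)$. Let $u_i=\pm A$ on that block, with one common fair random sign, and let $u_i=0$ elsewhere. The covariance of $u$ is block diagonal, and its $l$th block has norm $\sigma_l^2$. So $u$ may be used as the error vector.

At the end point $z_l$ of the chosen block, the smoother applied to $u$ has absolute value $A\{\int_0^T\varphi+o(1)\}$, uniformly in $l$. Since $T^{-1}\int_0^T\varphi\to(2\pi)^{-1/2}$ as $T\to0$, the lower bound follows.

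**Derivation of (3.2).**

Replacing $E\hat m(x)$ by $\int k_xm$ costs $O(n^{-1})=o(b)$. The fourth moment of $k_x$ about $x$ is $O(b^2)$, so Taylor's formula to second order has a remainder which is uniformly $o(b)$. This gives the bias of $\hat m_1$ quoted in Section 3.

For $\hat m_2$, the bias on $[2b,1-2b]$ is $\frac12bx(1-x)m''(x)+o(b)$. On $[0,2b]$ it is $b\{\rho(x)-x/b\}m'(0)+o(b)$, where $\rho(x)-x/b$ decreases from 1 to 0. The right end is similar. Hence the maximal absolute bias is $bB(m)+o(b)$, while the bias on $J_0\cup J_1$ is $o(b)$.

Write $V=V(\hat m_2)$. The squared maximal error is at most the sum of its values over $J_0\cup J_1$ and over the complement. By Minkowski's inequality, (A.2) and (A.5),
$$R(\hat m_2,m)\le\{V^{1/2}+o(b)\}^2+\{bB(m)+o(b)+o(V^{1/2})\}^2 .$$
This is the upper bound in (3.2).

For the lower bound, fix $\gamma\in(0,1)$. Use the error $u/\sqrt\gamma$ with probability $\gamma$, and zero otherwise, where $u$ is the block vector above. The covariance is unchanged, and the random sign removes the cross term with the bias. The risk is therefore at least
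$$(1-\gamma)\{bB(m)+o(b)\}^2+A^2\Big\{\int_0^T\varphi+o(1)\Big\}^2 .$$
Letting $\gamma$ and $T$ tend to zero completes the derivation.

**Derivation of (4.2).**

Here $\nu^{-2}=q^{-2}+b^{-1}$. The kernel has mean $\mu$, with $|\mu-x|\le b$, and variance at most $b$. The bias is thus at most $(M+L/2)b+O(n^{-1})$ on $\mathcal F$.

Next, $|\dot\mu|\le1$ and $|\dot\theta|\le\theta/q$. So $|\dot\alpha|/\alpha$ and $|\dot\beta|/\beta$ are at most $2/q\le2/\nu$, and (A.3) gives $I\le9\nu^{-2}$. Both $\sup\nu^{-1}$ and $\int_0^1\nu^{-2}dx$ are $O(b^{-1})$. By (A.2) and (A.4), $V(\hat m_3)=O(n^{-1}b^{-1})$.

**Derivation of the upper bound in (6.2).**

Let $D$ be the diameter of $\Omega$, and let $G=\{g:\omega(g)\le1\}$. Note that $\omega(g)\le D|g|$ and that $G$ is bounded. For $z\in\mathbb R^d$, $p=p(z)$ and $t\in\Omega$, define
$$\psi_z(t)=\tfrac12|t-z|^2-\tfrac12|p-z|^2=\tfrac12|t-p|^2+(z-p)\cdot(p-t). \tag{A.7}$$
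Both terms on the right are non-negative. For $z\in\Omega_{2r}$ and $\delta>0$, put
$$S_z=\{t\in\Omega:\psi_z(t)\le\delta\},\qquad W_z=\{v:\ v\cdot(s-t)\le\delta/3\ \text{ for all }s,t\in S_z\}.$$
In what follows $\delta$ is smaller than a threshold depending only on $\Omega$ and $r$.

We first compare nearby functions $\psi_z$. For $v\in W_z$ and $t\in\Omega$,
$$|v\cdot(t-p)|\le\tfrac13\max\{\delta,\psi_z(t)\}. \tag{A.8}$$
This is the definition of $W_z$ when $t\in S_z$. Otherwise apply the definition to $p+\delta(t-p)/\psi_z(t)$, which lies in $S_z$ by convexity.

The function $\psi_{z+v}$ equals $\psi_z(t)-v\cdot(t-p)$ minus its minimum over $\Omega$. By (A.8) that minimum lies in $[-\delta/3,0]$ and is attained in $S_z$. Hence $p(z+v)\in S_z$, and
$$\psi_z-\tfrac13\max(\delta,\psi_z)\le\psi_{z+v}\le\psi_z+\tfrac13\max(\delta,\psi_z)+\tfrac13\delta. \tag{A.9}$$

Next we locate the sets $z+W_z$. By (A.7), $S_z$ lies within distance $\sqrt{2\delta}$ of $p$. It contains $p+\eta(\Omega-p)$ for $\eta=\delta/(3r)$, because $\eta^2D^2/2+2r\eta\le\delta$. Therefore $W_z\subset rG$. For $v\in W_z$,
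$$\omega\{z+v-p(z+v)\}\le2r+r+D\sqrt{2\delta}\le4r ,$$
so $z+W_z\subset\Omega_{4r}$. The map $z\mapsto z-p(z)$ is 1-Lipschitz. Hence $z\mapsto z+3\{z-p(z)\}$ is 4-Lipschitz, and it sends $\Omega_r$ onto $\Omega_{4r}$. Thus $|\Omega_{4r}|\le4^d|\Omega_r|$.

Choose a maximal collection of points $z_j\in\Omega_{2r}$ for which the sets $z_j+W_{z_j}$ are disjoint, and write $S_j=S_{z_j}$. The collection is finite, since each $W_z$ contains a ball of radius $\delta/(3D)$.

We use two published inequalities, in which $K^\circ$ denotes the polar body. For a convex body $S$, $|S-S|\le4^d|S|$ (Rogers and Shephard (1957)). For an origin-symmetric convex body $K$, $|K|\,|K^\circ|\ge\pi^d/d!$; this is the form given by Kuperberg (2008) to the inequality of Bourgain and Milman (1987). As $W_z=(\delta/3)(S_z-S_z)^\circ$, they give $|S_z|^{-1}\le d!\{12/(\pi\delta)\}^d|W_z|$. By disjointness,
$$\sum_j|S_j|^{-1}\le d!\Big(\frac{12}{\pi\delta}\Big)^d4^d|\Omega_r|\le\Big(\frac{16d}\delta\Big)^d|\Omega_r|. \tag{A.10}$$

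By maximality, every $z\in\Omega_{2r}$ satisfies $z+v=z_j+v_j$ for some $j$, with $v\in W_z$ and $v_j\in W_{z_j}$. On $S_j$, the right inequality in (A.9) gives $\psi_{z_j+v_j}\le5\delta/3$. The left inequality then gives
$$\psi_z\le5\delta/2\quad\text{on }S_j. \tag{A.11}$$

We claim that, for every $x\in\Omega$ and $g\in rG$, there is a $j$ with
$$\tfrac12|t-x|^2-g\cdot(t-x)\le5\delta/2\quad\text{for all }t\in S_j. \tag{A.12}$$
With $z=x+g$, the left side is $\psi_z(t)-\psi_z(x)$. If $z\in\Omega_{2r}$, the claim follows from (A.11). Otherwise $\omega\{x-p(z)\}>r$, and so $\psi_z(x)\ge r^2/(2D^2)$. Apply (A.11) to the point $p(z)$ in place of $z$. On the resulting $S_j$ we have $|t-p(z)|^2\le5\delta$. Since $|z-p(z)|\le|g|$, it follows that $\psi_z(t)\le5\delta/2+|g|\sqrt{5\delta}$ there. This is less than $\psi_z(x)$ for small $\delta$, which proves the claim.

Fix $x$, and average the left side of (A.12) over a mixture of the uniform densities on the $S_j$. The result is affine in the mixing proportions and in $g$. By the minimax theorem there is one mixture $k_x$ such that
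$$\int k_x(t)\{\tfrac12|t-x|^2-g\cdot(t-x)\}dt\le5\delta/2\quad\text{for all }g\in rG. \tag{A.13}$$
For $m\in\mathcal F$ we may take $g=\pm\nabla m(x)/L$. Taylor's formula then gives $|\int k_xm-m(x)|\le5L\delta/2$.

Let $\hat m(x)=\sum y_i\int_{C_i}k_x$. Its weights are non-negative, and its bias is at most $5L\delta/2+O(\Delta_n)$. Its stochastic error is a convex combination of the variables $|S_j|^{-1}\sum_i\epsilon_i|C_i\cap S_j|$, and the $j$th of these has variance at most $\sigma^2|\Omega|/(n|S_j|)$. Bounding a maximum of squares by their sum and using (A.10), we obtain
$$V(\hat m)\le\Lambda^{d+2}\{16/(L\delta)\}^d,\qquad\Lambda=\Lambda_n(\Omega_r).$$
Take $L\delta=16\Lambda$. Since $\Delta_n=o(\Lambda)$, the square root of the maximal risk is at most $\{40+1+o(1)\}\Lambda$.

**Derivation of the lower bound in (6.2).**

We first show that, for all $\lambda>0$ and $g\in L^2(\Omega)$,
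$$\int_{\mathbb R^d}\Big|\int_\Omega e^{-\lambda\psi_z(t)}g(t)\,dt\Big|^2dz\le\Big(\frac{2\pi}\lambda\Big)^d\|g\|^2. \tag{A.14}$$
This inequality is of Laplace transform type. See Merzon and Sadov (2011) for one-dimensional analogues, and Cordero-Erausquin, Fradelizi and Langharst (2024) for related forms of Santaló's inequality.

Take $h\in L^2(\mathbb R^d)$ with compact support, and set
$$F(\zeta)=\zeta^{d/2}\iint e^{-\zeta\psi_z(t)}g(t)h(z)\,dt\,dz .$$
This function is analytic for $\mathrm{Re}\,\zeta>0$ and continuous up to the imaginary axis. Because $\psi_z\ge0$, it is $O(|\zeta|^{d/2})$ on the closed half-plane. Now $\psi_z(t)$ equals $-z\cdot t$ plus a real function of $z$ plus a real function of $t$. For imaginary $\zeta$ the inner integral is therefore a Fourier transform, apart from factors of modulus one. Plancherel's theorem gives $|F|\le(2\pi)^{d/2}\|g\|\,\|h\|$ on the axis. By the Phragmén–Lindelöf theorem the same bound holds at $\zeta=\lambda$, which proves (A.14).

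Put $\Lambda=\Lambda_n(\Omega_r)$ and $\kappa=1/70$. Suppose that, along a subsequence, smoothers with weights $w_i(x)\ge0$ have maximal risk at most $\kappa^2\Lambda^2$. Since $\mathcal F$ contains all constants, $\sum w_i(x)=1$. So $k_x=\sum w_i(x)1_{C_i}/|C_i|$ is a probability density. By (6.1), uniformly in $x\in\Omega$ and $m\in\mathcal F$,
$$\Big|\int k_xm-m(x)\Big|\le\delta_n:=\kappa\Lambda+O(\Delta_n)=\{\kappa+o(1)\}\Lambda. \tag{A.15}$$

Let $z\in\Omega_r$, $p=p(z)$ and $a=r/D$. Define $H(u)=|u|^2/2$ for $|u|\le a$, and $H(u)=a|u|-a^2/2$ otherwise. The functions $LH(t-p)$ and $L(z-p)\cdot(p-t)$ belong to $\mathcal F$, are non-negative on $\Omega$, and vanish at $p$. Apply (A.15) to each at $x=p$. The first shows that $k_p$ gives mass $P=1-o(1)$ to the ball $\{|t-p|\le a\}$, uniformly in $z$. Together they show that the integral of $k_p\psi_z$ over this ball is at most $2\delta_n/L$.

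Take $\lambda=dL/(4\kappa\Lambda)$. Jensen's inequality gives, uniformly in $z\in\Omega_r$,
$$\int k_{p(z)}e^{-\lambda\psi_z}\ge P\exp\{-2\lambda\delta_n/(LP)\}=e^{-d/2}+o(1). \tag{A.16}$$

Now let $Z$ be uniform on $\Omega_r$. With one independent fair sign common to all $i$, define
$$u_i=\pm\frac A{|C_i|}\int_{C_i}e^{-\lambda\psi_Z(t)}dt,\qquad A^2=\frac{\sigma^2|\Omega|\,|\Omega_r|}n\Big(\frac\lambda{2\pi}\Big)^d=\frac{\Lambda^2}{(8\pi\kappa)^d}.$$
For $c\in\mathbb R^n$, the function $g=\sum c_i1_{C_i}/|C_i|$ has $\|g\|^2=n|c|^2/|\Omega|$. So (A.14) gives $E(\sum c_iu_i)^2\le\sigma^2|c|^2$, and $u$ may be used as the error vector.

Take $m=0$ and evaluate the smoother at $p(Z)$. By (A.16), its risk is at least $\Lambda^2(8\pi e\kappa)^{-d}\{1+o(1)\}$. As $8\pi e<70$, this contradicts the assumed bound $\kappa^2\Lambda^2$.

**Derivation of (6.3) and (5.1).**

For the upper bound, construct $k_x$ and $\hat m$ as above, with a small fixed $r'>0$ in place of $r$ and with $L\delta=16\Lambda_n(\Omega_{r'})$. Let $\mu_x$ be the mean of $k_x$. By (A.13),
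$$\int k_x(t)|t-x|^2dt\le5\delta,\qquad|\mu_x-x|\le5D\delta/(2r').$$

Cover $\Omega$ by finitely many open balls of diameter $a$ centred in $\Omega$. For each ball choose a smooth probability density $\chi$, compactly supported in the ball and in the interior of $\Omega$. Assign each $x$ to a ball containing it, and put $\hat g(x)=-\sum y_i\int_{C_i}\nabla\chi$. Integration by parts shows that the root mean square of $\sup_x|\hat g(x)-\nabla m(x)|$ is at most $La+O(\Delta_n+n^{-1/2})$, uniformly over $\mathcal F$ and $\mathcal E$.

The estimator $\hat m(x)-\hat g(x)\cdot(\mu_x-x)$ therefore has root maximal risk at most
$$\{41+40Da/r'+o(1)\}\Lambda_n(\Omega_{r'}).$$
Let $a\to0$ and then $r'\to0$. Since $\Omega\subset\Omega_{r'}\subset\Omega+r'G$, the upper bound in (6.3) follows.

For the lower bound, put $\delta=\Lambda_n(\Omega)/274$ and $a^2=8\delta/L$. Let $t_1,\dots,t_N$ be a maximal $2a$-separated subset of $\Omega$. Then $N\ge|\Omega|/\{v_d(2a)^d\}$, where $v_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball. The functions
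$$\phi_j(t)=\delta\,(1-|t-t_j|^2/a^2)_+^2$$
are positive on disjoint sets, and their Hessians have norm at most $L$ almost everywhere. For large $n$, every $m_\xi=\sum\xi_j\phi_j$ with $\xi\in\{-1,1\}^N$ lies in $\mathcal F$.

Given $\xi$, let the variables $\eta_j$ be independent, with $\eta_j=-\xi_j$ with probability $1/(N+1)$ and $\eta_j=\xi_j/N$ otherwise. They have mean zero and variance $1/N$. The vector $u_i=\sum_j\eta_j\phi_j(x_i)$ thus has a covariance matrix which does not depend on $\xi$, and whose norm is $N^{-1}\max_j\sum_i\phi_j^2(x_i)$.

By (6.1), a ball of radius $a$ contains at most $nv_d(a+\Delta_n)^d/|\Omega|$ design points, and $\Delta_n=o(a)$. The norm is therefore at most
$$\frac{n\delta^2v_d^2(2a^2)^d}{|\Omega|^2}\{1+o(1)\}\le\sigma^2(32\pi e)^d\Big\{\frac\delta{\Lambda_n(\Omega)}\Big\}^{d+2}\{1+o(1)\}.$$
This is below $\sigma^2$ for large $n$, because $32\pi e<274$. Add to $u$ an independent normal vector, whose law does not depend on $\xi$, so that the errors have a law in $\mathcal E$.

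Let $\xi$ be uniform on $\{-1,1\}^N$. The data are a function of $\xi+\eta$ and the normal vector. With probability $1-\{N/(N+1)\}^N\ge\frac12$, some coordinate of $\xi+\eta$ is zero. Given $\xi+\eta$ and the normal vector, the corresponding value $m_\xi(t_j)$ is then equally likely to be $\delta$ or $-\delta$. Every estimator therefore has Bayes risk at least $\delta^2/2$. Since $274\sqrt2<400$, this proves (6.3).

The last argument uses only a lower bound on the variances and an upper bound on the number of design points in a ball. Under (i) and (ii) of (2.3), an interval of length $2a\ge1/n$ contains $O(na)$ design points, and $\sigma^2$ is bounded away from zero. Taking $\delta$ to be a small multiple of $n^{-1/3}$ gives (5.1).
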